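# MINIMAX REGRET WHEN NATURE DOES NOT KNOW THE SAMPLE SIZE: A TRIPLE-LOGARITHM LAW FOR BINARY SIGNALS AND THE FAILURE OF TWO-POINT MIXTURES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A decision-maker forms a belief about a binary state from $n$ symmetric binary signals whose precision is chosen by Nature, and is compared with an oracle who knows the precision. Che, Li and Luo showed that the minimax regret stays positive as $n\to\infty$. The mixture of two precisions with which Nature achieves this is tuned to $n$. We ask what she can do without knowing $n$. Under quadratic loss and a uniform prior, the largest regret that one mixture guarantees at every $n_0\le n\le n_0N$ is, as $N\to\infty$ and uniformly in $n_0$,

$$\frac{\log\log\log N+\gamma+2\log(4/\pi)+o(1)}{4\log N},$$

where $\gamma$ is Euler's constant. Two-point mixtures guarantee only order $(\log N)/N$, and the number of atoms Nature needs has a sharp threshold at $\log N/\log\log\log N$. For an arbitrary law of the sample size, independent of the data, we determine the minimax regret up to constant factors by an explicit packing functional. The regret tends to zero exactly when the largest mass of an interval $[y,2y)$ does. With different constants, these results hold for every nondegenerate prior and for scoring rules whose curvature is bounded below and is at most a multiple of that of logarithmic loss.

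## 1. Introduction

**The objects.** The state $\theta\in\{0,1\}$ has prior $\mu=\Pr(\theta=1)\in(0,1)$. Signals are high or low and conditionally independent. Each matches the state with probability $(1+d)/2$, where Nature chooses $d\in[0,1]$. After $n$ signals the decision-maker (DM) sees $S$, the number of high signals minus the number of low ones, and reports a belief $a(S)\in[0,1]$. The oracle knows $d$ and reports the posterior $q_d(S)$. The regret is

$$R_n(a,d)=\mathbb E_d\,D\big(q_d(S)\,\|\,a(S)\big),\qquad D(q\|a)=\int_a^q(q-u)\,G''(u)\,du ,$$

where $D$ is the Bregman divergence of a proper scoring rule with convex generator $G$ [3]. Throughout, $G$ is continuous on $[0,1]$, is $C^2$ on $(0,1)$, and satisfies

$$c_G\le G''(u)\le \frac{C_G}{u(1-u)}\qquad(0<u<1) \tag{1}$$

for some positive constants $c_G,C_G$. This includes quadratic and logarithmic loss. The value of learning the state is

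$$\Delta=\mu G(1)+(1-\mu)G(0)-G(\mu).$$

By the *standard case* we mean $\mu=\frac12$ and $D(q\|a)=(q-a)^2$, where $\Delta=\frac14$. Logarithms are natural unless a base is shown, and $\pi=3.14\ldots$ never denotes a precision.

**The sources, and where they stop.** The game is due to Che, Li and Luo [1]. In the standard case they prove that Nature's equilibrium strategy converges, after rescaling, to a mixture of the precisions $\frac12$ and about $\frac12+0.799/\sqrt n$. They also prove that the limiting regret is positive (their Theorems 2 and 3 and Corollary 1). The paper [2] certifies the value for $3\le n\le 8$, over which it falls only from $0.0392$ to $0.0350$. It also shows that Nature's optimal mass lies near two atoms.

Table 1 of [2] shows that Nature has to keep moving to hold the value so nearly constant. Her informative atom goes from $0.8996$ at $n=3$ to $0.7679$ at $n=8$. Both papers let her see $n$ before she chooses. Yet the quality of a source is often fixed before anyone knows how much data it will supply, and the same source may be consulted at many dates. How much regret survives if one choice must serve for many sample sizes?

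There are two ways to pose this. First, let $n$ have a law $\lambda$ on the positive integers, independent of everything else. Nature knows only $\lambda$, while the DM and the oracle see $n$. The value is

$$V(\lambda)=\inf_{(a_n)}\ \sup_{d\in[0,1]}\ \sum_n\lambda_nR_n(a_n,d).$$

This is also the value when the DM reports a belief after every signal of one stream and date $n$ has weight $\lambda_n$.

Second, for integers $n_0,N\ge1$, ask for one mixture $\sigma$ on $[0,1]$ that works across a whole range:

$$W_N=\sup_\sigma\ \min_{n_0\le n\le n_0N}B_n(\sigma),\qquad B_n(\sigma)=\inf_a\mathbb E_\sigma R_n(a,d).$$

All our estimates are uniform in $n_0$, so it is left out of the notation. Taking $\lambda=\delta_n$, or $N=1$, returns the game of [1, 2].

**What is proved here.** The prior and a scoring rule satisfying (1) are fixed.

(i) *The value for every law* (Theorem 3.1). Let $Q(\lambda)=\sup_y\lambda([y,2y))$. Let $\Phi(\lambda)$ be the supremum of the numbers $\varphi$ such that, for some $k$, there are $k$ disjoint intervals $[y,(2+\log k)y)$ of mass at least $\varphi$ each. Then

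$$V(\lambda)=\Delta\,\Phi(\lambda)+O(Q(\lambda)),\qquad V(\lambda)\asymp\Phi(\lambda).$$

The best two-point mixture guarantees order $Q(\lambda)$ (Proposition 3.3).

(ii) *The triple-logarithm law* (Theorem 4.3). As $N\to\infty$,

$$W_N=\frac{\Delta\log\log\log N+\kappa+o(1)}{\log N},$$

with $\kappa$ an explicit integral. In the standard case $4\kappa=\gamma+2\log(4/\pi)=1.0603\ldots$ (Proposition 4.2). The infimum of $V(\lambda)$ over laws on the range has the same expansion, and the harmonic law $\lambda_n\propto1/n$ attains that expansion.

(iii) *The number of atoms* (Theorem 5.1 and Corollary 5.2). For large $N$ and $1\le m\le\log N/\log\log\log N$, the best guarantee with at most $m+1$ atoms has order

$$\frac{\log(mN^{1/m})}{mN^{1/m}}.$$

As a fraction of $W_N$, the best guarantee passes from $o(1)$ to $1-o(1)$ at $m\sim\log N/\log\log\log N$.

**What is new, and what is borrowed.** To our knowledge neither $V(\lambda)$ nor $W_N$ has been studied beyond the case of a known sample size. The underlying mechanism is familiar from sequential testing, where many scales of bias must share one error budget at the fair coin [5, 6, 7]. The contributions here are the formula for all $\lambda$, the two-term expansion and the count of atoms. Section 6 compares them with that literature.

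**Method.** The DM reports the prior until $|S|$ reaches $z_n\sqrt n$, and then reports near-certainty. The oracle learns the state once $nd^2$ is of order $1$, and the DM once $nd^2$ is about $z_n^2$. She therefore loses about $\Delta$ on a window of sample sizes of ratio $z_n^2$. If Nature threatens $k$ different windows, false alarms at $d=0$ force $z_n^2$ to be of order $\log k$. A range of ratio $N$ holds $(\log N)^{1-o(1)}$ windows, so each has logarithmic length about $\log\log\log N$.

**Verification.** All proofs are written out below. None relies on a computer calculation, and none has been machine-checked.

## 2. Preliminaries

**2.1. The game.** The letters $c,C$ denote positive constants that depend only on $\mu$ and $G$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. Given $n$ and $d$, we always write

$$x=nd^2 .$$

Relative to the law of $S$ at $d=0$, its densities given $\theta=1$, given $\theta=0$, and unconditionally are

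$$L_1(s)=(1+d)^{\frac{n+s}2}(1-d)^{\frac{n-s}2},\qquad L_0(s)=L_1(-s),\qquad \Lambda=\mu L_1+(1-\mu)L_0 .$$

Thus $q=q_d=\mu L_1/\Lambda$, with $q=\mu$ where $\Lambda=0$. Also $L_0L_1=(1-d^2)^n$, and for $d<1$

$$\operatorname{logit}q_d(s)=\operatorname{logit}\mu+2s\operatorname{artanh}d. \tag{2}$$

Integrating (1) gives

$$\tfrac12c_G(q-a)^2\le D(q\|a)\le C_G\,\mathrm{KL}(q\|a). \tag{3}$$

The value $+\infty$ is allowed when $a\in\{0,1\}$. We also use the Bregman identity

$$\mathbb E_d[D(\theta\|a)\mid S]=\mathbb E_d[D(\theta\|q)\mid S]+D(q\|a). \tag{4}$$

In particular, the oracle's gain over the prior is

$$g_n(d):=\mathbb E_dD(q\|\mu)=\Delta-\mathbb E_dD(\theta\|q)\in[0,\Delta].$$

**2.2. Three estimates.**

**Lemma 2.1** (the oracle). *We have $g_n(d)\le Cx$ and $\Delta-g_n(d)\le Ce^{-x/2}$. Moreover $g_n(1)=\Delta$.*

*Proof.* Changing measure gives

$$\mathbb E_d\sqrt{q(1-q)}=\sqrt{\mu(1-\mu)}\,(1-d^2)^{n/2}.$$

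The binary entropy of $q$ is at most $C\sqrt{q(1-q)}$. So (3) gives $\Delta-g_n(d)\le C(1-d^2)^{n/2}$, which proves the last two claims.

By Jensen's inequality, $\mathbb E_d\,q(1-q)\ge\mu(1-\mu)(1-d^2)^n$. Hence $\mathbb E_d(q-\mu)^2\le\mu(1-\mu)x$. The first claim follows from (3) and $\mathrm{KL}(q\|\mu)\le(q-\mu)^2/(\mu(1-\mu))$. □

For $z\ge1$ put $\eta=\frac12e^{-z^2/2}$. The *threshold rule* $a^z$ reports $1-\eta$ if $S\ge z\sqrt n$, reports $\eta$ if $S\le-z\sqrt n$, and reports $\mu$ otherwise.

**Lemma 2.2** (threshold rules). *For every $d$,*

$$R_n(a^z,d)\le\min\Big\{g_n(d),\,Ce^{-(\sqrt x-z)_+^2/2}\Big\}+Cz^2e^{-z^2/2}. \tag{5}$$

*Fix $d_0<1$ and replace the report $\mu$ by $q_{d_0}(S)$. Then (5) still holds for $d\ge d_0$, and at $d=d_0$ it holds without its first term.*

*Proof.* The variable $(2\theta-1)S$ is a sum of $n$ independent signs of mean $d$. By Hoeffding's inequality [4],

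$$\Pr\nolimits_d\big((2\theta-1)S\le nd-t\sqrt n\big)\le e^{-t^2/2}\qquad(t\ge0).$$

By (4) and (3), the event $|S|\ge z\sqrt n$ contributes at most

$$C_G\big(-\log(1-\eta)+e^{-z^2/2}\log(1/\eta)\big)\le Cz^2e^{-z^2/2}.$$

The complementary event contributes $\mathbb E_d[D(q\|\mu);\,|S|<z\sqrt n]$. This is at most $g_n(d)$. Since $D(\cdot\|\mu)$ is bounded, it is also at most $C\Pr_d((2\theta-1)S<z\sqrt n)$. This proves (5).

If $d\ge d_0$, then by (2) the number $q_{d_0}(S)$ lies between $\mu$ and $q_d(S)$ almost surely; for $d=1$ this is immediate. Hence $D(q_d\|q_{d_0})\le D(q_d\|\mu)$, and the left side is zero when $d=d_0$. □

Separating the cases $x<1$, $1\le x<4z^2$ and $x\ge4z^2$ gives a cruder form of (5):

$$R_n(a^z,d)\le\Delta\,\mathbf 1\{1\le x<4z^2\}+C\min\{x,1/x\}+Ce^{-z^2/4}. \tag{6}$$

This also holds for $z=\infty$, with $a^\infty\equiv\mu$.

The next lemma supplies all our lower bounds. Part (a) is a constrained risk inequality of the kind introduced by Brown and Low [8]. Part (b) starts from the harmonic-mean bound of [2, Lemma 2.4].

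**Lemma 2.3** (one experiment against noise). *Let $a$ be any rule, $A>0$ and $0<d\le1$. Put $J=A\,R_n(a,0)+R_n(a,d)$.*

(a) *For $0<t\le1$,*

$$J\ge g_n(d)-CA^{-t}\exp\Big(tx\Big(\frac{1+t}2+d^2\Big)\Big).$$

*In particular $J\ge g_n(d)-Ce^{2x}/A$.*

(b) $J\ge c\min\{1,\ x,\ Axe^{-3x}\}$.

*Proof.* (a) Put $u=|a(S)-\mu|\le1$. The function $D(\theta\|\cdot)$ is nonnegative and is Lipschitz near $\mu$. So $D(\theta\|a)\ge D(\theta\|\mu)-Ku$ for a constant $K$. By (4) and (3),

$$J\ge g_n(d)-\mathbb E_0\big[K\Lambda u-\tfrac12c_GAu^2\big].$$

The bracket is at most

$$\min\Big\{K\Lambda,\ \frac{K^2\Lambda^2}{2c_GA}\Big\}\le C\Lambda\min\{1,\Lambda/A\}\le CA^{-t}\Lambda^{1+t}.$$

By convexity and symmetry,

$$\mathbb E_0\Lambda^{1+t}\le\mathbb E_0L_1^{1+t}=\Big[\sum_{j\ge0}\binom{1+t}{2j}d^{2j}\Big]^n .$$

The coefficients are nonnegative, and those with $j\ge1$ sum to $2^t-1\le t$. So the series is at most $1+\frac12t(1+t)d^2+td^4$, and (a) follows.

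(b) Use (3), minimise over $a(S)$ pointwise, and apply Cauchy–Schwarz:

$$\frac{2J}{c_G}\ge\mathbb E_0\Big[\frac{A\Lambda}{A+\Lambda}(q-\mu)^2\Big]=\mathbb E_d\frac{(q-\mu)^2}{1+\Lambda/A}\ge\frac{v^2}{v+\chi/A}.$$

Here $v=\mathbb E_d(q-\mu)^2$ and $\chi=\mathbb E_d[\Lambda(q-\mu)^2]$. Since $\Lambda(q-\mu)=\mu(1-\mu)(L_1-L_0)$,

$$\chi=2\mu^2(1-\mu)^2\big[(1+d^2)^n-(1-d^2)^n\big]\le Cxe^x .$$

Also $\operatorname{Cov}_d(q,S)=\operatorname{Cov}_d(\theta,S)=2\mu(1-\mu)nd$ and $\mathbb E_dS^2\le n(1+x)$. Hence $v\ge cx/(1+x)$. Now use $v^2/(v+\chi/A)\ge\frac12\min\{v,Av^2/\chi\}$ and $(1+x)^2\le e^{2x}$. □

These inequalities are linear in the regrets, so they hold for randomised rules too. Since $S$ is sufficient for $(\theta,d)$, all our lower bounds therefore also cover rules that use the order of the signals.

## 3. The value for an arbitrary law of the sample size

Put $\ell_k=2+\log k$, and call an interval $[y,\ell_ky)$ with $y>0$ a *$k$-window*. Define

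$$Q(\lambda)=\sup_{y>0}\lambda([y,2y)),\qquad 
\Phi(\lambda)=\sup_{k\ge1}\ \sup_{\substack{I_1,\dots,I_k\\ \text{disjoint }k\text{-windows}}}\ \min_{i\le k}\lambda(I_i).$$

The term $k=1$ shows that $Q\le\Phi$. Cutting into intervals of ratio $2$ gives, for $y>0$ and $\rho\ge1$,

$$\lambda([y,\rho y])\le(1+\log_2\rho)\,Q,\qquad\sum_n\lambda_n\min\Big\{\frac ny,\frac yn\Big\}\le4Q. \tag{7}$$

**Theorem 3.1** (the window formula). *For every probability law $\lambda$ on the positive integers,*

$$|V(\lambda)-\Delta\,\Phi(\lambda)|\le C\,Q(\lambda)\qquad\text{and}\qquad c\,\Phi(\lambda)\le V(\lambda)\le C\,\Phi(\lambda).$$

*Proof. Lower bound.* Let $(a_n)$ have finite worst-case regret $r$. Take disjoint $k$-windows $I_1,\dots,I_k$ with $\varphi=\min_i\lambda(I_i)>0$. Let $n_i$ be the least integer in $I_i$, and put $d_i^2=1/(4n_i)$. For $n\in I_i$ we have $\frac14\le nd_i^2<\ell_k/4$, and so $e^{2nd_i^2}\le e\sqrt k$.

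Lemma 2.1 and Lemma 2.3(a) with $A=k^{3/4}$ give, for $n\in I_i$,

$$k^{3/4}R_n(a_n,0)+R_n(a_n,d_i)\ge\Delta-C\frac{n_i}n-Ck^{-1/4}.$$

By (7), $k^{-1/4}\lambda(I_i)\le CQ$. Summing over $n\in I_i$ with weights $\lambda_n$, and using (7) again,

$$k^{3/4}\sum_{n\in I_i}\lambda_nR_n(a_n,0)+r\ge\Delta\varphi-CQ .$$

The windows are disjoint, so averaging over $i$ gives $(1+k^{-1/4})\,r\ge\Delta\varphi-CQ$. Since $k^{-1/4}\varphi\le CQ$, we get $r\ge\Delta\varphi-CQ$. Hence $V\ge\Delta\Phi-CQ$.

Now take $k=1$, so that $nd_1^2\in[\frac14,\frac12)$ on $I_1$. Lemma 2.3(b) with $A=1$ gives

$$\sum_n\lambda_nB_n\big(\tfrac12\delta_0+\tfrac12\delta_{d_1}\big)\ge c\,\lambda(I_1). \tag{8}$$

Hence $V\ge cQ$. The two lower bounds together imply $V\ge c\Phi$.

*Upper bound.* Define

$$h_n=\inf\{h\ge1:\ \lambda([n/h,n])>\Phi\},\qquad\inf\emptyset=\infty .$$

Since $Q\le\Phi$, we have $h_n\ge2$. A finite infimum is attained, because $\lambda$ lives on the integers. In all cases

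$$\lambda\big((n/h_n,n]\big)\le\Phi . \tag{9}$$

At sample size $n$, use the threshold rule with $z_n^2=16h_n$. We sum the three terms of (6) against $\lambda$.

For the third term, let $E_k=\{n:h_n<\ell_k\}$. If $n\in E_k$, the $k$-window $[n/h_n,\ell_kn/h_n)$ contains $n$ and has mass greater than $\Phi$. By the definition of $\Phi$, no $k$ of these windows are pairwise disjoint. So a maximal disjoint subfamily has fewer than $k$ members.

The window of each $n\in E_k$ meets some member $[y,\ell_ky)$ of this subfamily, and then $n\in[y/\ell_k,\ell_k^2y]$. By (7),

$$\lambda(E_k)\le k(1+3\log_2\ell_k)\,Q\le Ck^2Q .$$

Grouping the sample sizes according to $\ell_k\le h_n<\ell_{k+1}$ yields

$$\sum_n\lambda_ne^{-z_n^2/4}=\sum_n\lambda_ne^{-4h_n}\le\sum_{k\ge1}k^{-4}\lambda(E_{k+1})\le CQ .$$

The first two terms of (6) vanish at $d=0$. For $d>0$ put $y=d^{-2}$. The second term sums to at most $CQ$ by (7). The first sums to $\Delta\lambda(E)$, where $E=\{n:\ y\le n<64h_ny\}$. For every $n\in E$,

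$$[y,n]\subseteq[y,64y]\cup(n/h_n,n].$$

By (7) and (9), this set has mass at most $7Q+\Phi$. Taking the supremum over $n\in E$ gives $\lambda(E)\le\Phi+7Q$. Therefore $V\le\Delta\Phi+CQ\le C\Phi$. □

**Corollary 3.2** (when the regret vanishes). *With $Q=Q(\lambda)$,*

$$cQ\le V(\lambda)\le CQ\log\big(2+\log(1/Q)\big).$$

*In particular, along any sequence of laws, $V\to0$ if and only if $Q\to0$.*

*Proof.* The lightest of $k$ disjoint $k$-windows has mass at most $\min\{1/k,\ (1+\log_2\ell_k)Q\}$. Use the first bound for $k\ge1/Q$ and the second for $k<1/Q$. □

For example, take geometric weights $\lambda_n=(1-\beta)\beta^{n-1}$ and $j=\lfloor1/(1-\beta)\rfloor$. Then $\lambda([j,2j))\ge e^{-1}(1-e^{-1/2})$. So the regret of an exponential discounter stays bounded away from zero however patient she is.

For harmonic weights on $\{n_0,\dots,n_0N\}$ with $N\ge2$, on the other hand,

$$\lambda([y,\rho y))\le\frac{1+\log\rho}{\log N}, \tag{10}$$

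and the regret tends to zero. Theorem 4.3 shows that these weights attain the order of the upper bound in Corollary 3.2.

**Proposition 3.3** (mixtures with few atoms). *If $\sigma$ has at most $k$ support points, its guarantee satisfies*

$$\sum_n\lambda_nB_n(\sigma)\le\Delta\sup_{y>0}\lambda([y,\ell_ky))+CQ(\lambda).$$

*The best guarantee of a two-point mixture has order $Q(\lambda)$.*

*Proof.* We may assume $\sigma\ne\delta_0$. Put $y_j=d_j^{-2}$ for the nonzero atoms $d_j$, and use the thresholds

$$z_n^2=4\ell_k+4\min_j|\log(n/y_j)| .$$

Then $e^{-z_n^2/4}\le k^{-1}\sum_j\min\{n/y_j,y_j/n\}$. By (7), the last two terms of (6) sum to at most $CQ$.

At $d=d_j$, the inequality $1\le x<4z_n^2$ implies $x<16\ell_k+16\log x$, and hence $x\le C\ell_k$. So the first term of (6) sums to at most $\Delta\lambda([y_j,\ell_ky_j))+CQ$. This proves the bound. The last assertion follows from it, (7) and (8). □

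## 4. What Nature can guarantee at every sample size

**4.1. The constant.** Let $Z$ be standard normal and independent of $\theta$. The oracle's gain in the Gaussian limit experiment is

$$g(x)=\mathbb E\,D(q\|\mu),\qquad\operatorname{logit}q=\operatorname{logit}\mu+2\big((2\theta-1)x+\sqrt x\,Z\big).$$

Put

$$\kappa_0=\int_0^\infty\big(g(x)-\Delta\mathbf 1\{x>1\}\big)\frac{dx}x,\qquad\kappa=\kappa_0+\Delta\log2 .$$

**Lemma 4.1** (two logarithmic averages). *The integral $\kappa_0$ converges, and:*

(a) *as $d\downarrow0$ and $M\to\infty$,*

$$\sum_{n\le M/d^2}\frac{g_n(d)}n=\Delta\log M+\kappa_0+o(1);$$

(b) *as $\delta\downarrow0$ and $M\to\infty$, uniformly in $n\ge M$,*

$$\int_\delta^Mg_n\big(\sqrt{x/n}\big)\frac{dx}x=\Delta\log M+\kappa_0+o(1).$$

*Proof.* Suppose $n\to\infty$ and $nd^2$ tends to a limit $x_0\in(0,\infty)$. Then $g_n(d)\to g(x_0)$, by (2) and the central limit theorem, because $D(\cdot\|\mu)$ is bounded and continuous. By Lemma 2.1,

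$$\big|g_n(d)-\Delta\mathbf 1\{x>1\}\big|\big/x\le Ce^{-x/2},$$

and $g$ inherits this bound. So $\kappa_0$ converges, and dominated convergence gives (b).

For (a), the sum $\sum_{n\le M/d^2}\big(g_n(d)-\Delta\mathbf 1\{nd^2>1\}\big)/n$ is the integral of a step function of mesh $d^2$ with the same dominating function. It therefore tends to $\kappa_0$. Finally, $\sum_{1<nd^2\le M}1/n=\log M+O(d^2)$. □

**Proposition 4.2** (the standard case). *For quadratic loss and $\mu=\frac12$, we have $4\kappa=\gamma+2\log(4/\pi)$.*

*Proof.* Put $f(x)=1-4g(x)=\mathbb E\operatorname{sech}^2(x+\sqrt xZ)$. Symmetrising the Gaussian density gives

$$f(x)-e^{-x/2}=\int_{\mathbb R}(\operatorname{sech}y-1)\,\frac{e^{-x/2-y^2/(2x)}}{\sqrt{2\pi x}}\,dy .$$

The integrand has one sign, so we may integrate first in $x$. We use the classical formula

$$\int_0^\infty(2\pi x^3)^{-1/2}e^{-x/2-y^2/(2x)}\,dx=e^{-|y|}/|y|.$$

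It gives

$$\int_0^\infty\big(f(x)-e^{-x/2}\big)\frac{dx}x=2\int_0^\infty\Big(\frac2{e^{2y}+1}-e^{-y}\Big)\frac{dy}y .$$

Insert a factor $y^s$ and let $s\downarrow0$. The right side becomes

$$2\lim_{s\downarrow0}\Gamma(s)\big[2^{1-s}(1-2^{1-s})\zeta(s)-1\big]=2\log\frac\pi4,$$

since $\zeta(0)=-\frac12$ and $\zeta'(0)=-\frac12\log2\pi$. Also

$$\int_0^\infty\big(\mathbf 1\{x\le1\}-e^{-x/2}\big)\frac{dx}x=\gamma-\log2 .$$

Subtracting, $4\kappa_0=\gamma-\log2+2\log(4/\pi)$. □

**4.2. The theorem.** From now on $T=\log N$ and $I=\{n_0,\dots,n_0N\}$. Let $\lambda^{\mathrm h}$ be the law on $I$ proportional to $1/n$.

**Theorem 4.3** (the triple-logarithm law). *We have*

$$W_N\le\inf_{\lambda(I)=1}V(\lambda)\le V(\lambda^{\mathrm h}).$$

*As $N\to\infty$, uniformly in $n_0\ge1$, each of these three quantities equals*

$$\frac{\Delta\log\log\log N+\kappa+o(1)}{\log N}.$$

*Proof.* For any $\sigma$, any rules, and any $\lambda$ on $I$,

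$$\sup_d\sum_n\lambda_nR_n(a_n,d)\ge\sum_n\lambda_nB_n(\sigma)\ge\min_{n\in I}B_n(\sigma).$$

This gives the inequalities. It remains to bound $V(\lambda^{\mathrm h})$ from above and $W_N$ from below. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Use threshold rules with

$$z_n^2=2(1+\varepsilon)\log\big(H+\log(n/n_0)\big),$$

where $H\ge3$. The sum of $1/n$ over any interval $[y,ey)$ is at most $2$. So the last term of (5), summed over $n\ge n_0$ with weights $1/n$, is at most

$$C\sum_{j\ge0}\frac{\log(H+j+1)}{(H+j)^{1+\varepsilon}} .$$

Choose $H$, independently of $n_0$ and $N$, to make this at most $\varepsilon$. We must still bound

$$F(d)=\sum_{n\in I}\frac1n\min\Big\{g_n(d),\,Ce^{-(d\sqrt n-z_n)_+^2/2}\Big\}.$$

Clearly $F(0)=0$. Put $M=2(1+\varepsilon)^3\log(H+T)$, so that $z_n\le\sqrt M/(1+\varepsilon)$ on $I$. If $x=nd^2>M$, then $\sqrt x-z_n\ge\varepsilon\sqrt x/2$. These terms contribute at most $C\sum_{j\ge0}\exp(-\varepsilon^2Me^j/8)=o(1)$, uniformly in $d$.

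By Lemma 4.1(a) there is $d_*>0$, independent of $n_0$ and $N$, such that for large $N$ and all $0<d<d_*$,

$$F(d)\le\Delta\log M+\kappa_0+\varepsilon+o(1)=\Delta\log\log T+\kappa+O(\varepsilon)+o(1).$$

For $d\ge d_*$, we have

$$F(d)\le C\sum_{n\ge1}\frac1n\exp\Big(-\tfrac12\big(d_*\sqrt n-2\sqrt{\log(H+\log n)}\big)_+^2\Big).$$

This is a finite constant independent of $n_0$ and $N$. So the previous bound holds for these $d$ too, once $N$ is large. Divide by $\sum_{n\in I}1/n\ge T$, let $N\to\infty$, and then let $\varepsilon\downarrow0$.

*Lower bound.* Put $\alpha=1/\log T$. Nature's mixture $\sigma$ has three parts:

- mass $\alpha$ at $d=0$;
- mass $\alpha$ divided equally among the points $d^2=2^{-j}$, for integers $0\le j\le\log_2T$;
- mass $1-2\alpha$ under which $\log d^2$ is uniform on the range
$$\frac1{n_0N\log T}\le d^2\le\min\Big\{1,\frac{2\log T}{n_0}\Big\}.$$

In the variable $\log d^2$, the third part has density at least

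$$w=\frac{1-2\alpha}{T+\log(2\log^2T)}=\frac{1-O(1/\log T)}T .$$

If $n<T$, some atom of the second part has $nd^2\in[1,2)$. Lemma 2.3(b) with $A=1$ gives $B_n(\sigma)\ge c/\log^2T$. For large $N$ this exceeds the required bound.

Now let $n\in I$ with $n\ge T$. Put

$$\delta=\frac1{\log T},\qquad M=2(1-\varepsilon)\log T,\qquad A=\frac{\alpha}{w\log(M/\delta)}=T^{1-o(1)}.$$

For $x\in[\delta,M]$, the point $d^2=x/n$ lies in the range of the third part. So every rule $a$ satisfies

$$\mathbb E_\sigma R_n(a,d)\ge w\int_\delta^M\Big[A\,R_n(a,0)+R_n\big(a,\sqrt{x/n}\big)\Big]\frac{dx}x .$$

Apply Lemma 2.3(a) with $t=\varepsilon/2$. Here $d^2\le2(\log T)/T$, so for large $N$

$$x\Big(\frac{1+t}2+d^2\Big)\le\Big(1-\frac\varepsilon2\Big)\log T .$$

The error term in that lemma is therefore at most $T^{-\varepsilon^2/4+o(1)}$, and its integral over $[\delta,M]$ against $dx/x$ is $o(1)$. By Lemma 4.1(b), uniformly in these $n$,

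$$B_n(\sigma)\ge w\big(\Delta\log M+\kappa_0-o(1)\big)=\frac{\Delta\log\log T+\kappa+\Delta\log(1-\varepsilon)-o(1)}T .$$

Let $N\to\infty$ and then $\varepsilon\downarrow0$. □

The rules used for the upper bound depend on $\varepsilon$ and $n_0$ but not on $N$. So the DM can come within any fixed distance of the constant $\kappa$ without knowing where the stream ends.

**4.3. A control.** The constant of Proposition 4.2 can be checked without the Gaussian limit. This check is not used in any proof.

In the standard case, put $t=\operatorname{artanh}d$ and $u=e^{-2t}$, for $0<d<1$. Then $1-4g_n(d)=(\cosh t)^{-n}\,\mathbb E_0\operatorname{sech}(tS_n)$, where $S_n$ is simple random walk. The generating functions of the walk give

$$\sum_{n\ge1}\frac{\Pr_0(S_n=s)}{n\cosh^nt}=\begin{cases}e^{-t|s|}/|s|,&s\ne0,\\ \log\frac2{1+d},&s=0.\end{cases}$$

Summing over $s$ and using Gauss's product formula for $\psi(u)=\sum_{j\ge0}u^{j(j+1)/2}$, we obtain

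$$\sum_{n\ge1}\frac{1-4g_n(d)}n=\log\frac2{1+d}+4\sum_{s\ge1}\frac{u^s}{s(1+u^s)}=\log\frac{2\psi(u)^4}{1+d}.$$

As $d\to0$ we have $\psi(u)^2\sim\pi/(4d)$, so the right side is $\log(\pi^2/(8d^2))+o(1)$. Comparison with Lemma 4.1(a) gives $4\kappa_0=\gamma+\log(8/\pi^2)$, in agreement with Proposition 4.2.

## 5. How many experiments Nature must mix

Let $W_N^{(m)}$ be defined like $W_N$, with $\sigma$ restricted to at most $m+1$ support points. The two-point mixtures of [1, 2] correspond to $m=1$. Put

$$m_*=\frac{\log N}{\log\log\log N},$$

so that $W_N\sim\Delta/m_*$.

**Theorem 5.1** (the guarantee with $m+1$ atoms). *Let $N\ge e^{e^e}$ and $1\le m\le m_*$, and put $\rho=N^{1/m}$. For every $n_0$,*

$$c\,\frac{\log(m\rho)}{m\rho}\le W_N^{(m)}\le C\,\frac{\log(m\rho)}{m\rho}.$$

*In particular $W_N^{(1)}\asymp(\log N)/N$.*

*Proof.* The hypotheses give $\rho\ge\log T\ge\max\{e,\log m\}$.

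*Lower bound.* Put $h=\frac13\log(m\rho)$, so that $h\le\rho$. Let $d_j^2=h/(n_0\rho^j)\le1$ for $1\le j\le m$, and take

$$\sigma=\frac12\delta_0+\frac1{2m}\sum_{j=1}^m\delta_{d_j}.$$

Each $n\in I$ lies in some interval $[n_0\rho^{j-1},n_0\rho^j]$, and then $x=nd_j^2\in[h/\rho,h]$. The function $xe^{-3x}$ is log-concave, so its minimum on this interval is at an endpoint. Hence $mxe^{-3x}\ge e^{-3}h/\rho$. Lemma 2.3(b) with $A=m$ gives $B_n(\sigma)\ge ch/(m\rho)$.

*Upper bound.* Let $\sigma$ have at most $m+1$ atoms, and put $v=\min_{n\in I}B_n(\sigma)$. A point mass has $v=0$, so we may assume that the smallest atom $d_0$ is less than $1$. Denote the other atoms by $d_j$ and their weights by $w_j$; there are at most $m$ of them.

Use the modified rule of Lemma 2.2 with this $d_0$ and with $z^2=4\log(m\rho)$. Put $y_j=4z^2/d_j^2$. The first term of (5) is absent at $d_0$. At $d_j$ it is at most $Cnd_j^2$, and it is at most $C/(m\rho)$ when $n>y_j$. The last term of (5) is at most $C/(m\rho)$. Thus, for a constant $C_1$,

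$$v\le\frac{C_1}{m\rho}+C_1z^2\,n\,U(n)\quad(n\in I),\qquad\text{where }U(y)=\sum_{j:\,y_j\ge y}\frac{w_j}{y_j}.$$

If $v\le2C_1/(m\rho)$ we are done. Otherwise put $b=v/(2C_1z^2)$, so that $U(n)\ge b/n$ on $I$. Since $U$ is nonincreasing, rounding up to an integer gives

$$U(y)\ge\frac b{2y}\qquad\text{for all real }y\in[n_0,n_0N].$$

In particular $U(n_0N)>0$, so some $y_j$ is at least $n_0N$. At most $m-1$ of the $y_j$ then lie in $(n_0,n_0N)$. Choose $n_0=t_0<t_1<\dots<t_m=n_0N$ so that $U$ is constant on each $(t_{i-1},t_i)$. Its value there is at least $b/(2t_{i-1})$.

Now $\int_0^\infty U=\sum_jw_j\le1$. By the arithmetic–geometric mean inequality,

$$1\ge\frac b2\sum_{i=1}^m\Big(\frac{t_i}{t_{i-1}}-1\Big)\ge\frac b2\,m(\rho-1)\ge\frac{b\,m\rho}4 .$$

Hence $v=2C_1z^2b\le C\log(m\rho)/(m\rho)$. □

**Corollary 5.2** (a sharp threshold). *Fix $\varepsilon\in(0,1)$. As $N\to\infty$, uniformly in $n_0$,*

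$$\frac{W_N^{(m)}}{W_N}\to0\quad\text{if }m\le(1-\varepsilon)m_*,\qquad\quad\frac{W_N^{(m)}}{W_N}\to1\quad\text{if }m\ge(1+\varepsilon)m_* .$$

*Proof.* The quantity $W_N^{(m)}$ is nondecreasing in $m$. For the first claim, take $m=\lfloor(1-\varepsilon)m_*\rfloor$. Then $\rho\ge(\log T)^{1/(1-\varepsilon)}$ and $\log(m\rho)\sim\log T$. Theorem 5.1 gives $W_N^{(m)}=o(1/m_*)$.

For the second claim, take $m=\lfloor(1+\varepsilon')m_*\rfloor$ with $0<\varepsilon'\le\varepsilon$. Put $\rho=N^{1/m}$, $h=\frac14\log T$ and $\alpha=1/\log T$. Then $h/\rho\to\infty$. Give mass $\alpha$ to $d=0$, and mass $(1-\alpha)/m$ to each of the points

$$d_j^2=\min\{1,\ h/(n_0\rho^j)\},\qquad1\le j\le m .$$

If $n\in[n_0\rho^{j-1},n_0\rho^j]$, then $nd_j^2\le h$, and either $nd_j^2\ge h/\rho$ or $d_j=1$. In both cases $g_n(d_j)=\Delta-o(1)$ by Lemma 2.1.

Apply Lemma 2.3(a) with $A=\alpha m$. Its error term is at most $Ce^{2h}/A=T^{-1/2+o(1)}$. So $B_n\ge(\Delta-o(1))/m$ throughout $I$, and $\liminf W_N^{(m)}/W_N\ge1/(1+\varepsilon')$. Let $\varepsilon'\downarrow0$. □

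**Remark 5.3** (the two games compared). Two-point mixtures lose an unbounded factor in both formulations, though by different amounts. When the guarantee must hold at every $n\in I$, they achieve order $(\log N)/N$. When it is averaged under $\lambda^{\mathrm h}$, Proposition 3.3 and (10) show that $k$ atoms achieve at most $(\Delta\log\ell_k+C)/\log N$. For fixed $k$ this is still a vanishing fraction of $V(\lambda^{\mathrm h})$.

## 6. What is not claimed

**Finite $N$.** The $o(1)$ in Theorem 4.3 is not quantified, and the expansion should not be used as a numerical approximation at moderate $N$. The strategies are asymptotically optimal and are not exact equilibria. Corollary 5.2 bounds the support of an optimal mixture from below only.

**A known sample size.** Nothing here decides the two-point conjecture of [1] for fixed $n$. At $\lambda=\delta_n$, Theorem 3.1 says only that the value is of order one.

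**Learning the state.** The oracle has the same $n$ signals as the DM. Small regret means that ignorance of the precision costs little, and does not mean that the state is learned. We also do not claim that the threshold rules are the posteriors of a single prior on $d$.

**Other models.** We do not treat data-dependent stopping, asymmetric experiments or larger signal alphabets. Some hypothesis like (1) is necessary: for a single yes-or-no decision whose cutoff is the prior, majority rule has no regret at all.

**Prior work.** The closest results on this game are those of [1, 2], described in Section 1.

The closest mathematics is in sequential testing. Farrell [5] showed that testing the sign of a mean of unknown size $d$ needs order $d^{-2}\log\log(1/d)$ observations along a sequence $d\to0$. Chen and Li [6] gave a simpler proof that covers most scales. Our use of disjoint windows, all charged to the fair coin, is adapted from that line of argument. The thresholds in Theorem 4.3 are iterated-logarithm boundaries of the kind used by Darling and Robbins [7]. Balsubramani [9] studies the allocation of a testing budget across scales as a game. These works concern stopping times and boundary crossings. They do not give a regret value under general weights, or the support Nature needs to attain it.

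In online learning with an unknown horizon, as in [10], it is the learner who does not know when play stops. Antos and Lugosi [11] ask whether a single distribution can be hard at infinitely many sample sizes, for concept learning. The quantity $W_N$ instead requires one mixture to be hard at every sample size in a range.

## References

[1] Y.-K. Che, L. Li and T. Luo, *Learning against Nature: minimax regret and the price of robustness*, arXiv:2602.15246, 2026.

[2] Korea Superintelligence Labs, *Minimax regret against an adversarial experiment: certified values for three to eight binary signals and the two-point support of Nature's optimal mixture*, preprint, 2026.

[3] L. J. Savage, *Elicitation of personal probabilities and expectations*, Journal of the American Statistical Association **66** (1971), 783–801.

[4] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association **58** (1963), 13–30.

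[5] R. H. Farrell, *Asymptotic behavior of expected sample size in certain one sided tests*, Annals of Mathematical Statistics **35** (1964), 36–72.

[6] L. Chen and J. Li, *On the optimal sample complexity for best arm identification*, arXiv:1511.03774, 2015.

[7] D. A. Darling and H. Robbins, *Iterated logarithm inequalities*, Proceedings of the National Academy of Sciences **57** (1967), 1188–1192.

[8] L. D. Brown and M. G. Low, *A constrained risk inequality with applications to nonparametric functional estimation*, Annals of Statistics **24** (1996), 2524–2535.

[9] A. Balsubramani, *The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries*, arXiv:2606.28324, 2026.

[10] N. J. A. Harvey, C. Liaw, E. Perkins and S. Randhawa, *Optimal anytime regret with two experts*, arXiv:2002.08994, 2020.

[11] A. Antos and G. Lugosi, *Strong minimax lower bounds for learning*, Machine Learning **30** (1998), 31–56.
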